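# Near-Minimax Imputation for Mixed Data with High Missing Rates: The Cost of Unknown Margins in the Gaussian Copula Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian copula models are widely used to impute mixed data. We ask how much data they need when the correlation matrix and the margins are both unknown. Consider $n$ independent rows of $p\ge3$ variables with values in $[0,1]$, arbitrary margins, and any latent correlation matrix with eigenvalues at least $\lambda\in(0,1/4]$. For $1/p\le q\le 1/2$, we show that the minimax excess squared error over the oracle imputation, averaged over observation rates in $[q/2,q]$, is

$$
1\wedge\Big\{\min\Big(\sqrt{\frac pn},\ \frac{p}{nq}\Big)+\frac1{nq\sqrt\lambda}\Big\}
$$

up to a factor $\log^3n$. This holds for independently missing entries. It also holds over unknown, non-monotone sequential missing at random mechanisms with recorded observation times and intensities bounded above and below. The last term is the cost of not knowing the margins.

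At a single observation rate we prove a slower upper bound, which still identifies, up to logarithms, when oracle accuracy is attainable: $n\gg p$ and $nq\sqrt\lambda\gg1$. In a three-variable example, margins obtained column by column from the empirical distribution or the Bayesian bootstrap require the square of the optimal sample size, up to logarithms, even when the correlation matrix is known. Our procedure is explicit but does not run in polynomial time.

## 1 Introduction

In many tables of industrial, clinical and survey measurements, most cells are empty and the columns mix continuous and ordinal variables. Kim et al. (2025) study a semiconductor dataset with 969 rows, 45 variables and 73.2% of its entries missing. A table this sparse may contain no complete row. If entries are missing at random (MAR) rather than completely at random (MCAR), in the terminology of Rubin (1976), the observed part of each column is also a biased sample.

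The Gaussian copula model handles mixed types by writing each variable as a monotone function of a latent normal variable (Hoff, 2007; Murray et al., 2013; Zhao and Udell, 2020a). Kim et al. (2025) argue that uncertainty about these functions matters at high missing rates. Their Bayesian bootstrap-based Gaussian copula (BBGC) therefore draws each margin from a Bayesian bootstrap. It performs well in most of their experiments, although mean imputation wins their simulation at 70% missingness. Their convergence theorem concerns a single distribution function. This leaves two questions: how accurately can any method impute, and how much of the error is caused by the margins?

The closest earlier result is due to Zhao and Udell (2020b). They bound the imputation error of a low-rank Gaussian copula with known parameters and continuous margins, and leave estimation error, ordinal data and MAR for future work. Feldman and Kowal (2024) prove posterior consistency under MAR in fixed dimension, without rates. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain rates for density estimation under general MAR. Related minimax theory concerns covariance estimation (Lounici, 2014) and linear prediction with missing covariates (Ayme et al., 2022).

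In this paper we answer both questions, up to logarithms, for bounded variables and for the risk averaged over a range of observation rates. We assume no low rank, no sparsity and no regularity of the margins. The rate has two terms. The term due to the correlation matrix vanishes whenever $n\gg p$, even if almost no pair of variables is ever observed together. The term due to the margins grows like $\lambda^{-1/2}$ as the latent variables approach collinearity. Reaching it requires that the dependence between columns be used to correct the margins.

The upper bound scores candidate imputers on entries as they are revealed. This idea comes from prequential prediction (Dawid, 1984; Yang and Barron, 1999), and the resulting integral over missing rates is analogous to the area theorem of coding theory (Ashikhmin et al., 2004). Our low-rank approximation is a Kullback–Leibler version of the random projection argument used by Udell and Townsend (2019).

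Section 2 introduces the model and the risk. Section 3 states the main results and constructs the imputation rule. Section 4 treats Bayesian bootstrap margins, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$, $p\ge3$, $1/p\le q\le1/2$, $0<\lambda\le1/4$ and $\Gamma\ge2$. Put $L=\log n$ and $k=pq$. We write $\Phi$ and $\phi$ for the standard normal CDF and density, and $\phi_s$ for the $N(0,s^2)$ density. For a covariance matrix $\Sigma$, $\phi_\Sigma$ is the $N(0,\Sigma)$ density and $\Sigma_S$ is the principal submatrix indexed by $S$.

Positive constants $c,C$ may change from line to line. They depend only on $\Gamma$ in upper bounds and are absolute in lower bounds.

### 2.2 Gaussian Copula Model

The rows of $\mathbf X=(X_{ij})$ are independent and satisfy

$$
X_{ij}=f_j(Z_{ij}),\qquad Z_i\sim N(0,R),
$$

where $R$ is a correlation matrix and each $f_j:\mathbb R\to[0,1]$ is nondecreasing. Thus the margins are arbitrary distributions on $[0,1]$, whether continuous, ordinal or a mixture. Let $\mathcal P(\lambda)$ be the set of such laws with $R\succeq\lambda I$. We drop the index $i$ when discussing one row.

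### 2.3 Sequential MAR Mechanisms

Entry $j$ of a row is revealed at time $T_j$. Let $S(t)=\{j:T_j\le t\}$, and let the history $\mathcal H(t)$ list $(j,T_j,X_j)$ for $j\in S(t)$. A *sequential MAR mechanism with bound $\Gamma$* reveals a missing entry $j$ with intensity

$$
\alpha_j(t,\mathcal H(t-))\in[1/\Gamma,\Gamma],\qquad 0\le t\le 1/2,
$$

where the measurable functions $\alpha_j$ are unknown. Formally, every entry has an independent unit Poisson process on $[0,1/2]\times[0,\Gamma]$. Then $T_j$ is the first time of a point $(t,y)$ with $y\le\alpha_j(t,\mathcal H(t-))$, and $T_j=\infty$ if there is none. This is a continuous-time version of the randomized monotone mechanisms of Robins and Gill (1997), and it produces non-monotone patterns.

The choice $\alpha_j=1/(1-t)$ is MCAR: at time $t$, entries are observed independently with probability $t$. In that case the times need not be recorded, since independent $U(0,t)$ times can be attached to the observed entries.

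The construction has three immediate properties.

* **(M1)** The density of $\mathcal H(t)$ is the density of $X_{S(t)}$ times a factor that depends only on the intensities along the history. Hence conditioning on the history amounts to conditioning on $X_S$ with $S$ held fixed. This remains true with latent variables attached to the row, and just before a reveal given its time and index.
* **(M2)** $T_j$ is determined by the Poisson processes and the entries other than $X_j$.
* **(M3)** $S^-(t)\subset S(t)\subset S^+(t)$, where $S^\pm(t)$ are independent of the row. They include each index independently, with probabilities $1-e^{-t/\Gamma}\ge t/(2\Gamma)$ and $1-e^{-\Gamma t}\le\Gamma t$ respectively.

### 2.4 Imputation Risk

An imputation rule computes values $\hat x_{ij}(t)$ from the histories of all rows at time $t$. The oracle knows $R$ and the margins, and imputes $\mu_{ij}(t)=\mathbb E[X_{ij}\mid\mathcal H_i(t)]$. Define

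$$
\mathcal E(t)=\frac1{np}\sum_{i,j}\mathbb E\big[1\{T_{ij}>t\}(\hat x_{ij}(t)-\mu_{ij}(t))^2\big],
\qquad
\bar{\mathcal E}=\frac2q\int_{q/2}^q\mathcal E(t)\,dt .
$$

By orthogonality, $\mathcal E(t)$ is the expected squared error of the rule on the missing entries minus that of the oracle, divided by $np$.

## 3 Minimax Imputation in the Gaussian Copula Model

### 3.1 Main Results

Define

$$
\varepsilon_R=\min\Big(\sqrt{\frac pn},\frac p{nq}\Big),\qquad
\varepsilon_F=\frac1{nq\sqrt\lambda},\qquad
\varepsilon=1\wedge(\varepsilon_R+\varepsilon_F).
$$

**Theorem 3.1 (Minimax rate).**

1. *There is a rule, depending only on $(n,p,q,\lambda,\Gamma)$, such that $\bar{\mathcal E}\le C\varepsilon\log^3n$ for every law in $\mathcal P(\lambda)$ and every sequential MAR mechanism with bound $\Gamma$.*
2. *Under MCAR, every rule satisfies $\sup_{\mathcal P(\lambda)}\bar{\mathcal E}\ge c\varepsilon$, and $\sup_{\mathcal P(\lambda)}\mathcal E(t)\ge c\varepsilon$ for each $t\in[q/2,q]$. The lower bound $c(1\wedge\varepsilon_R)$ holds with known uniform margins and $R\succeq I/2$. The lower bound $c(1\wedge\varepsilon_F)$ holds for one known $R$.*
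3. *If the margins are known and $\lambda\ge4/n^2$, the bound in part 1 improves to $C\varepsilon_R\log^2n$.*

Parts 2 and 3 show that $\varepsilon_F$ is caused by the margins alone. The term $\varepsilon_R$ changes form at $nq^2=p$, below which it no longer depends on the missing rate. For example, take $q=1/p$, $n\asymp p^{3/2}$ and fixed $\lambda$. A given pair of variables is observed together in some row with probability $O(p^{-1/2})$, yet the risk is at most $p^{-1/4}$ up to logarithms.

The averaging over $t$ can be removed at the price of a smaller exponent.

**Theorem 3.2 (A single observation rate).** *There is a rule such that $\mathcal E(q)\le C(\varepsilon\log^4n)^{1/5}$ for every law in $\mathcal P(\lambda)$ and every sequential MAR mechanism with bound $\Gamma$. Consequently, for fixed $\Gamma$, the minimax value of $\mathcal E(q)$ tends to zero if*

$$
\frac n{p\log^8n}\to\infty\quad\text{and}\quad\frac{nq\sqrt\lambda}{\log^4n}\to\infty,
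$$

*and only if $n/p\to\infty$ and $nq\sqrt\lambda\to\infty$.*

We now construct the rule of Theorem 3.1. Since $\varepsilon\ge1/n$ and any rule with values in $[0,1]$ has risk at most one, we may assume that $\varepsilon<1$ and that $n$ exceeds a constant depending on $\Gamma$. With $\sigma^2=\lambda/2$, this gives $p<n$ and $\sigma\ge1/n$. Write

$$
Z=W+\sigma\xi,\qquad W\sim N(0,\Sigma),\qquad\Sigma=R-\sigma^2I\succeq\sigma^2I,
$$

where $\xi\sim N(0,I)$ is independent of $W$. We build finitely many candidates for $\Sigma$ and for the law of $X_j$ given $W_j$.

### 3.2 Low-Rank Approximation

Put $s_*=\lceil20\Gamma kL\rceil$, $r=\min(p,\lceil4s_*\sqrt{n/p}\rceil)$ and $\delta=n^{-5}$. Let $\mathcal S$ consist of the matrices $(1+\delta)A^TA+2\delta I$, where $A$ is $r\times p$ with entries in $n^{-7}\mathbb Z\cap[-n,n]$. Then

$$
\log|\mathcal S|\le CprL\le C\,npq\,\varepsilon_RL^2. \tag{1}
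$$

A row reveals only about $k$ coordinates. On those, every covariance matrix is close to one with $r$ factors.

**Lemma 3.3.** *With $S=S(q)$, some $\Sigma'\in\mathcal S$ satisfies*

$$
D(\Sigma'):=\mathbb E\log\frac{\phi_{\Sigma_S}(W_S)}{\phi_{\Sigma'_S}(W_S)}\le Ck\varepsilon_R .
$$

### 3.3 Anchored Latent Variable Transformation

Let $B=\sqrt{2L}$. Let $\mathcal G_s$ be the class of functions $c_0+\omega*\phi_s$, where $c_0\in[0,1]$ and $\omega$ is a positive measure on $[-4B,4B]$ of mass at most $n^2$. The following bound uses the moment matching argument of Ghosal and van der Vaart (2007).

**Lemma 3.4.** *For $1/n\le s\le1$, every subset of $\mathcal G_s$ contains an $n^{-4}$-net of itself in supremum norm with log-cardinality at most $CL^{5/2}/s$.*

Let $\mathcal N$ be such a net for $\mathcal G_\sigma$. Put $\tau^2=\sigma^2/(1-\sigma^2)$, and let $\mathcal D$ be the set of probability densities

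$$
h\propto(b*\phi_\tau)\,\phi,\qquad 1/(2\Gamma)\le b(\cdot)\le\Gamma .
$$

These densities describe the selection bias caused by MAR. Restricting $b$ to $[-4B,4B]$ changes $b*\phi_\tau$ by at most $Cn^{-4}$ on $[-2B,2B]$, and $h$ has mass at most $Cn^{-4}$ outside that interval. By Lemma 3.4, $\mathcal D$ therefore contains a $Cn^{-4}$-net $\mathcal D_0$ in total variation with $\log|\mathcal D_0|\le CL^{5/2}/\sigma$.

Divide $[-B,B]$ into $M=\lceil2B^2/\sigma\rceil$ equal windows with endpoints $z_0<\dots<z_M$. A *marginal candidate* consists of a density $h\in\mathcal D_0$, anchors $a_0,\dots,a_{M-1}\in n^{-4}\mathbb Z\cap[0,1]$, and functions $\nu,g\in\mathcal N$. The logarithm of the number of marginal candidates is at most $CL^{5/2}/\sigma$.

Let $H$ be the CDF of $h$ and $u_m=H(z_m)$. For $y\in[0,1]$, let $m$ be the largest index with $a_m\le y$, or $m=0$ if there is none, and set

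$$
\zeta(y)=H^{-1}\big(\min\{u_m+(y-a_m)_+,\ u_{m+1}\}\big).
$$

This replaces the usual normal score $\Phi^{-1}(y)$. An empirical CDF is used only to locate an observation within a window, while the anchors are learned from the dependence between columns.

Given a pilot empirical CDF $\hat G$ of the column, define

$$
\kappa(z,w)=\frac{\phi_\sigma(z-w)}{h(z)},\qquad
\ell(x,w)=\frac1n+\int_0^1\kappa\Big(\zeta\big((1-v)\hat G(x-)+v\hat G(x)\big),w\Big)\,dv .
$$

After normalization, $\ell$ is an exact likelihood, and for a suitable candidate it is close to the true one.

**Lemma 3.5.** *Fix a column $j$. Let $\hat G$ be the empirical CDF of its entries revealed by time $q/2$ in a fixed set of at least $n/3$ rows, or any fixed CDF if there are no such entries. There exist $h\in\mathcal D_0$, and anchors and a conditional density $\hat K(u\mid w)$ on $(0,1)$ depending on these pilot data, with the following properties. Let $G$ be the CDF of $f_j(Y)$ for $Y\sim h$. Let $U_j=H(Z_j)$, so that $X_j=G^{-1}(U_j)$ almost surely, and let $K(u\mid w)$ be the density of $U_j$ given $W_j=w$.*

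*(a) If $U\sim\hat K(\cdot\mid w)$, then $G^{-1}(U)$ has density $\ell(\cdot,w)/\nu^*(w)$ with respect to $G$ and mean $g^*(w)/\nu^*(w)$, where $\nu^*,g^*\in\mathcal G_\sigma$ and $\nu^*\ge1/n$.*

*(b) With $\gamma=N(0,1-\sigma^2)$, the quantity $\mathcal K_j=\int\mathrm{KL}(K(\cdot\mid w)\,\|\,\hat K(\cdot\mid w))\,\gamma(dw)$ satisfies $\mathbb E\mathcal K_j\le CL^3\varepsilon_F$.*

### 3.4 Sequential Weighting Procedure

A *candidate* $\theta\in\Theta$ consists of a matrix $\Sigma'\in\mathcal S$ and one marginal candidate for each column. By (1),

$$
\log|\Theta|\le C\,npq\,\varepsilon L^3. \tag{2}
$$

Write $\bar\nu_l=\max(\nu_l,1/n)$. Given observed values $x_S$, the candidate imputes entry $j\notin S$ by

$$
\mu_j^\theta(x_S)=
\frac{\displaystyle\int\frac{g_j(w_j)}{\bar\nu_j(w_j)}\prod_{l\in S}\frac{\ell_l(x_l,w_l)}{\bar\nu_l(w_l)}\,\phi_{\Sigma'}(w)\,dw}
{\displaystyle\int\prod_{l\in S}\frac{\ell_l(x_l,w_l)}{\bar\nu_l(w_l)}\,\phi_{\Sigma'}(w)\,dw}, \tag{3}
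$$

truncated to $[0,1]$. At a time $t\in[q/2,q]$, split the rows into two fixed halves and proceed as follows.

* **Step A: Pilot.** Compute each $\hat G_j$ from the entries of the first half revealed by time $q/2$.
* **Step B: Weights.** For each entry of the second half revealed by time $t$, let $\theta$ predict it from the entries revealed earlier in its row. Give $\theta$ a weight proportional to $e^{-\mathrm{SSE}_\theta/2}$, where $\mathrm{SSE}_\theta$ is the sum of its squared errors.
* **Step C: Imputation.** Impute the missing entries of the second half by the weighted average of (3). Then exchange the two halves and repeat.

For Theorem 3.2 we average these imputations over times slightly before $q$. The next lemma shows that little is lost: the oracle has no sharp threshold in the missing rate.

**Lemma 3.6.** *If $R\succeq n^{-2}I$ and $q/2\le s\le q$, then for arbitrary margins and every sequential MAR mechanism with bound $\Gamma$,*

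$$
\frac1p\sum_j\mathbb E\big[1\{T_j>q\}(\mu_j(q)-\mu_j(s))^2\big]\le C\Big(L\,\frac{q-s}q\Big)^{1/4}+Cn^{-1/2}.
$$

## 4 Comparison with Bayesian Bootstrap Margins

Call a rule *columnwise* if $\hat x_{ij}$ depends only on the ranks of the observed entries of row $i$ within their columns, the missingness pattern, the observed values of column $j$, the true $R$, and independent randomness.

Imputation with empirical CDFs and the true $R$ is columnwise. So is BBGC with its correlation matrix fixed at the truth, including any average over its draws. Indeed, for a continuous column, the Bayesian bootstrap CDF at an observation is a partial sum of Dirichlet weights determined by its rank.

**Theorem 4.1.** *Let $p=3$ and $q=1/2$. For each $\lambda$ there is a law in $\mathcal P(\lambda)$ with uniform margins such that, under MCAR and for $n$ larger than an absolute constant, every columnwise rule satisfies*

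$$
\mathcal E(t)\ge c-C\sqrt{n\lambda},\qquad 1/4\le t\le1/2 .
$$

Columnwise rules thus need at least $c/\lambda$ rows to approach the oracle. By Theorem 3.2, $\lambda^{-1/2}$ rows suffice up to logarithms, without knowledge of $R$. At $\lambda=n^{-3/2}$, for instance, the columnwise risk stays bounded away from zero, while our rule has $\bar{\mathcal E}\le Cn^{-1/4}\log^3n$.

## 5 Conclusion

We determined, up to logarithms, the minimax averaged imputation risk of the Gaussian copula model for bounded mixed data. The result supports the view of Kim et al. (2025) that the margins matter at high missing rates, since their cost can exceed that of the whole correlation matrix. It also shows that propagating their uncertainty one column at a time is not enough.

Three limitations remain. At a single observation rate we obtain the threshold for consistency but not matching rates. Under MAR we need the observation times, and we do not cover mechanisms that are not sequential. Finally, the rule averages over exponentially many candidates, and we do not know whether its rate is attainable in polynomial time.

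## 6 Appendix

### 6.1 Proof of Lemma 3.3

Let $A_0$ be an $r\times p$ matrix, let $A$ be its rounding to $n^{-7}\mathbb Z$, and put $\Sigma'=(1+\delta)A^TA+2\delta I$. We have $\|A-A_0\|\le\delta/2$. Applying $\|x+y\|^2\le(1+\delta)\|x\|^2+(1+1/\delta)\|y\|^2$ in both directions gives

$$
A_0^TA_0+\delta I\preceq\Sigma'\preceq(1+\delta)^2A_0^TA_0+3\delta I. \tag{4}
$$

Also,

$$
2D(\Sigma')=\mathbb E\log\det(\Sigma_S^{-1}\Sigma'_S)+\mathbb E\,W_S^T\big((\Sigma'_S)^{-1}-\Sigma_S^{-1}\big)W_S. \tag{5}
$$

If $r=p$, take $A_0=\Sigma^{1/2}$. Since $\Sigma\succeq n^{-2}I$, (4) gives $\Sigma\preceq\Sigma'\preceq(1+Cn^{-3})\Sigma$. Hence $D(\Sigma')\le Cn^{-2}$.

If $r<p$, then $k\sqrt{n/p}<p$, so $\varepsilon_R=\sqrt{p/n}$. Let $A_0$ have independent $N(0,\Sigma/r)$ rows, independent of $(W,S)$, and average (5) over $A_0$. By (4) and concavity of $\log\det$, the first term is at most $Cn^{-2}$.

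A Chernoff bound gives $\mathbb P(|S^+(q)|>s_*)\le e^{2\Gamma k-s_*}\le n^{-10}$. By (M3), the event $|S|>s_*$ therefore contributes at most $\delta^{-1}n^{-10}\mathbb E\|W\|^2\le n^{-4}$ to the second term. For fixed $S$ with $|S|\le s_*$, (4) and the mean of the inverse Wishart distribution give

$$
\mathbb E_{A_0}(\Sigma_S')^{-1}\preceq\frac r{r-|S|-1}\Sigma_S^{-1}\preceq\Big(1+\frac{4s_*}r\Big)\Sigma_S^{-1}.
$$

The form $W_S^T\Sigma_S^{-1}W_S$ increases with $S$, so its mean is at most $\mathbb E|S^+(q)|\le\Gamma k$. Thus $\mathbb E_{A_0}D(\Sigma')\le Ck\sqrt{p/n}$.

By (M1), $D(\Sigma')$ is the divergence between two laws of the history in which $W_j$ is recorded along with $X_j$. It is therefore nonnegative. By Markov's inequality, some $A_0$ satisfies both $D(\Sigma')\le Ck\sqrt{p/n}$ and $\|A_0\|_F^2\le3p$. The second condition ensures $\Sigma'\in\mathcal S$. ∎

### 6.2 Proof of Lemma 3.4

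Partition $[-4B,4B]$ into $J\le CB/s$ intervals $I_i$ of length at most $s$, with centres $c_i$. For $z\in I_i$,

$$
\phi_s(z-w)=\frac1s\sum_{m\ge0}\frac{\phi^{(m)}((c_i-w)/s)}{m!}\Big(\frac{z-c_i}s\Big)^m .
$$

Since $\|\phi^{(m)}\|_\infty\le m!$, the terms with $m\ge m_0=\lceil20L\rceil$ contribute at most $2^{1-m_0}n^3$ to $\omega*\phi_s$. Record $c_0$ and the moments $\int_{I_i}((z-c_i)/s)^m\,d\omega$, for $i\le J$ and $m<m_0$, to precision $n^{-10}$. Two functions with the same record differ by at most

$$
n^{-10}+nJm_0n^{-10}+2^{2-m_0}n^3\le n^{-4}.
$$

There are at most $\exp(CJm_0L)$ records. Choose one member of the subset for each record that occurs. ∎

### 6.3 Proof of Lemma 3.5

**Selection bias.** Let $b(w)=(2/q)\,\mathbb P(T_j\le q/2\mid W_j=w)$. By (M3), $1/(2\Gamma)\le b\le\Gamma$. By (M2),

$$
(2/q)\,\mathbb P(T_j\le q/2\mid Z_j=z)=\mathbb E[b(W_j)\mid Z_j=z].
$$

Given $Z_j=z$, the variable $W_j/(1-\sigma^2)$ is $N(z,\tau^2)$. So, given their number $N$, the latent pilot values are independent with a common density in $\mathcal D$. Choose $h\in\mathcal D_0$ within $Cn^{-4}$ of this density in total variation.

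The ratio $\phi/h$ lies between two positive constants and is $(C/\sigma)$-Lipschitz. Moreover, $N$ is binomial with $\mathbb E(N+1)^{-1}\le C/(nq)$.

**Construction.** We use the distributional transform (Rüschendorf, 2009). For $u\in(0,1)$, put $x=G^{-1}(u)$. If $x$ is an atom of $G$, define $v$ by $u=(1-v)G(x-)+vG(x)$. Otherwise put $v=1$. Set

$$
\hat u(u)=(1-v)\hat G(x-)+v\hat G(x).
$$

This function is nondecreasing. Let $a_m$ be $\hat u(u_m)$ rounded down to $n^{-4}\mathbb Z$, and put $\hat z(u)=\zeta(\hat u(u))$. Define

$$
\hat\kappa(u,w)=\frac1n+\kappa(\hat z(u),w),\qquad
\nu^*(w)=\int_0^1\hat\kappa(u,w)\,du,\qquad
g^*(w)=\int_0^1G^{-1}(u)\hat\kappa(u,w)\,du,
$$

and $\hat K=\hat\kappa/\nu^*$. Since $|\hat z|\le B$ and $1/h(\hat z)\le Cn$, both $\nu^*$ and $g^*$ belong to $\mathcal G_\sigma$.

If $x$ is an atom of $G$, the average of $\hat\kappa(u,w)$ over $\{u:G^{-1}(u)=x\}$ is $\ell(x,w)$. For almost every other $u$, $\hat G$ has no jump at $x=G^{-1}(u)$, so $\hat\kappa(u,w)=\ell(x,w)$. This proves (a).

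**Accuracy of the transformation.** Write $z(u)=H^{-1}(u)$. We claim that

$$
\mathbb E\int_{u_0}^{u_M}\Big(1\wedge\frac{(\hat z(u)-z(u))^2}{\sigma^2}\Big)du\le\frac{CL^2}{nq\sigma}. \tag{6}
$$

The integral is at most one. At an additive cost $Cn^{-3}$ we may therefore assume that the latent pilot sample has density exactly $h$. Condition on $N\ge1$. For $u<u'$, the increment $\hat u(u')-\hat u(u)$ is an average of $N$ independent $[0,1]$-valued variables with mean $u'-u$. Its variance is thus at most $(u'-u)/N$.

Fix $u\in[u_m,u_{m+1})$, and note that $\Delta_m=u_{m+1}-u_m\ge n^{-3}$. Since $a_m\le\hat u(u)$, the map $\zeta$ selects a window other than $m$ only if $m<M-1$ and $a_{m+1}\le\hat u(u)$. This forces $\hat u(u_{m+1})-\hat u(u)<n^{-4}$. By Chebyshev's inequality, that event has probability at most

$$
1\wedge\frac4{N(u_{m+1}-u)},
$$

whose integral over the window is at most $CL/N$.

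If window $m$ is selected, then

$$
|H(\hat z(u))-u|\le|\hat u(u)-\hat u(u_m)-(u-u_m)|+n^{-4},
$$

and the right side has second moment at most $C\Delta_m/N$. The density $h$ varies by a bounded factor on a window, so $|\hat z-z|\le C\sigma|H(\hat z)-u|/\Delta_m$. This case contributes at most $C/N$ to the integral over the window.

Summing over the windows gives the bound $CML/(N+1)$, which is trivially valid for $N=0$ as well. Taking expectations proves (6).

**Divergence.** We have $K(u\mid w)=\kappa(z(u),w)$ and

$$
\kappa(z,w)\,\gamma(dw)=\frac{\phi(z)}{h(z)}\,N\big((1-\sigma^2)z,\ \sigma^2(1-\sigma^2)\big)(dw). \tag{7}
$$

The Hellinger distance between normal laws and the regularity of $\phi/h$ give

$$
\int\big(\sqrt{\kappa(z,w)}-\sqrt{\kappa(z',w)}\big)^2\gamma(dw)\le C\Big(1\wedge\frac{(z-z')^2}{\sigma^2}\Big). \tag{8}
$$

Since $\log\nu^*\le\nu^*-1$,

$$
\mathcal K_j\le\iint\Big(K\log\frac K{\hat\kappa}-K+\hat\kappa\Big)\,du\,\gamma(dw).
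$$

On $|z(u)|\le B$ we have $K/\hat\kappa\le Cn^3$. The elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ bounds the integrand there by $CL(\sqrt K-\sqrt{\hat\kappa})^2$. By (6) and (8), this region contributes at most $CL\{L^2/(nq\sigma)+1/n\}$ in expectation.

On $|z(u)|>B$ the integrand is at most $Cz(u)^2K+\hat\kappa$. By (7), this region contributes at most $CL/n$. This proves (b). ∎

### 6.4 Proof of Theorem 3.1, Parts 1 and 3

Condition on the pilot half. Define a law $Q$ for a row as follows. Draw $W\sim N(0,\Sigma')$ with $\Sigma'$ from Lemma 3.3. Then draw $U_j\sim\hat K_j(\cdot\mid W_j)$ independently, and put $X_j=G_j^{-1}(U_j)$. The true law $P$ has the same description with $\Sigma$ and $K_j$.

Run the true mechanism under both laws up to time $q$, and record $(W_j,U_j)$ whenever entry $j$ is revealed. By (M1), the log-likelihood ratio of this enlarged history is

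$$
\log\frac{\phi_{\Sigma_S}(W_S)}{\phi_{\Sigma'_S}(W_S)}+\sum_j1\{j\in S\}\log\frac{K_j(U_j\mid W_j)}{\hat K_j(U_j\mid W_j)} .
$$

By (M2), we may integrate out $U_j$ in the $j$th summand with the indicator held fixed. This replaces the logarithm by a nonnegative function of $W_j$. Then (M3) and data processing give

$$
\mathrm{KL}(P_{\mathcal H(q)}\,\|\,Q_{\mathcal H(q)})\le D(\Sigma')+\Gamma q\sum_j\mathcal K_j. \tag{9}
$$

Averaged over the pilot, the right side is at most $Ck\varepsilon L^3$.

For a reveal $e$, let $X_e$ be the revealed value. Let $\mu_e$ and $\mu^Q_e$ be its conditional means under $P$ and $Q$, given the past and the time and index of the reveal. Given the past, the next time and index have the same law under $P$ and $Q$. The chain rule therefore writes the left side of (9) as the expected sum of the divergences between the conditional laws of the $X_e$. By Pinsker's inequality, for one row,

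$$
\mathbb E\sum_e(\mu_e-\mu_e^Q)^2\le Ck\varepsilon L^3. \tag{10}
$$

By Lemma 3.5(a), $\mu^Q_e$ is given by (3) with $(\nu_l^*,g_l^*)$ in place of $(\bar\nu_l,g_l)$. Let $\theta^*$ be the candidate obtained by replacing these functions with their nearest elements of $\mathcal N$. Since $\nu_l^*\ge1/n$, each factor in the products changes by a relative amount at most $Cn^{-3}$, and $g_j^*/\nu_j^*$ changes by at most $Cn^{-3}$. As $p<n$,

$$
|\mu_e^{\theta^*}-\mu_e^Q|\le Cn^{-2}. \tag{11}
$$

The candidate $\theta^*$ does not depend on the second half of the data.

Now list the reveals of the second half up to time $q$ in time order. Let $\hat x_e$ be the weighted prediction just before $e$. Before time $q/2$ this is defined by the same formula and is used only in the analysis. For outcomes and predictions in $[0,1]$, exponential weighting with parameter $1/2$ satisfies, for every sequence,

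$$
\sum_e(X_e-\hat x_e)^2\le\min_{\theta\in\Theta}\sum_e(X_e-\mu_e^\theta)^2+2\log|\Theta|
$$

(Cesa-Bianchi and Lugosi, 2006, Section 3.3). Compare with $\theta^*$, take expectations, and subtract $\mathbb E\sum_e(X_e-\mu_e)^2$ from both sides. By (2), (10) and (11),

$$
\mathbb E\sum_e(\hat x_e-\mu_e)^2\le\mathbb E\sum_e(\mu_e^{\theta^*}-\mu_e)^2+2\log|\Theta|\le C\,npq\,\varepsilon L^3 .
$$

By the compensation formula for point processes, the left side equals

$$
\int_0^q\sum_{i,j}\mathbb E\big[\alpha_j(t,\mathcal H_i(t-))\,1\{T_{ij}>t\}\,(\hat x_{ij}(t)-\mu_{ij}(t))^2\big]\,dt,
$$

where $i$ ranges over the second half. Use $\alpha_j\ge1/\Gamma$, restrict the integral to $[q/2,q]$, and add the corresponding bound for the other half. This proves part 1.

For part 3 we may assume $\varepsilon_R<1$, so that again $p<n$ and $\sigma\ge1/n$. Take $\Theta=\mathcal S$, and let every candidate use the true law of $X_j$ given $W_j$. The terms $\mathcal K_j$ vanish, and the same argument with (1) gives $C\varepsilon_RL^2$. ∎

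### 6.5 Proof of Theorem 3.1, Part 2

Fix $t\in[q/2,q]$. We bound the Bayes risk under two priors that do not depend on $t$, so the bounds also apply to $\bar{\mathcal E}$. We may assume that imputations lie in $[0,1]$. We treat row 1, and the other rows are identical.

We use the van Trees argument (Gill and Levit, 1995). Let $\theta$ have independent coordinates with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Let $V$ be the gradient in $\theta$ of the joint log-density of $\theta$ and the data. For a target $\mu(\theta,\text{data})$ and a vector statistic $m$, integration by parts in $\theta$ gives $\mathbb E[(\hat x-\mu)m^TV]=\mathbb E[m^T\nabla\mu]$. Hence

$$
\mathbb E\big[1\{m\ne0\}(\hat x-\mu)^2\big]\ge\frac{(\mathbb E\,m^T\nabla\mu)^2}{\mathbb E(m^TV)^2}. \tag{12}
$$

In each application, all other parameters are counted as data.

**Unknown correlations.** Here let

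$$
r=\big\lfloor\min\{p/2,\ k\max(1,\sqrt{n/p})\}\big\rfloor,\qquad b=\lfloor p/(2r)\rfloor,
$$

so that $r\ge k/2$ and $b\ge p/(4r)$. Take uniform margins, a factor vector $w\sim N(0,I_r)$, and independent standard normal $\xi_l$. For each $g\le r$, let $b$ variables have the form $Z_l=(w_g+\xi_l)/\sqrt2$. The remaining variables, at least $p/2$ in number, are targets:

$$
Z_j=\theta_j^Tw+(1-\|\theta_j\|^2)^{1/2}\xi_j .
$$

The $\theta_j$ are drawn independently from the prior above with $a^2=1/(2r)$. Thus $\|\theta_j\|^2\le1/2$ and $R\succeq I/2$.

Fix a target $j$ and write $\theta=\theta_j$. Let $m_i$ be the conditional mean of the factor vector of row $i$ given its observed entries other than $j$. Given the pattern, $m_i\sim N(0,P_i)$ with $P_i\preceq I$, and neither $m_i$ nor $P_i$ involves $\theta$. Given those entries,

$$
Z_{ij}\sim N(\theta^Tm_i,v_i),\qquad v_i=1-\theta^TP_i\theta\in[1/2,1].
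$$

The oracle in row 1 is therefore $\mu=\Phi(\theta^Tm_1/\sqrt{1+v_1})$. We apply (12) with $m=m_1\,1\{T_{1j}>t\}$.

For the numerator, differentiation and $\phi(x)\ge\phi(0)(1-x^2/2)$ give

$$
m_1^T\nabla\mu
=\phi\Big(\frac{\theta^Tm_1}{\sqrt{1+v_1}}\Big)\Big\{\frac{\|m_1\|^2}{\sqrt{1+v_1}}+\frac{(\theta^Tm_1)(m_1^TP_1\theta)}{(1+v_1)^{3/2}}\Big\}
\ge c\|m_1\|^2\Big(1-\frac{(\theta^Tm_1)^2}3\Big).
$$

Given the pattern and the parameters,

$$
\mathbb E\|m_1\|^2(\theta^Tm_1)^2=\operatorname{tr}(P_1)\,\theta^TP_1\theta+2\theta^TP_1^2\theta\le\tfrac32\operatorname{tr}P_1 .
$$

Thus $\mathbb E\,m^T\nabla\mu\ge c\,\mathbb E\operatorname{tr}P_1$. Observing one variable of group $g$ makes $(P_1)_{gg}\ge1/2$. Consequently,

$$
\mathbb E\,m^T\nabla\mu\ge cr\{1-(1-t)^b\}\ge ck .
$$

For the denominator, let $\bar P$ be the average of $P_i$ over patterns. A row in which $j$ is observed has conditional Fisher information

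$$
\frac{m_im_i^T}{v_i}+\frac{2P_i\theta\theta^TP_i}{v_i^2}\preceq2m_im_i^T+4P_i .
$$

When $m\neq0$, row 1 contributes nothing to $V$. Given the other loadings, the remaining terms of $V$ are orthogonal and are independent of $m$. Hence

$$
\mathbb E(m^TV)^2\le C\,\mathbb E\big(r\operatorname{tr}\bar P+nq\operatorname{tr}\bar P^2\big).
$$

Let $\Lambda$ be the $p\times r$ loading matrix. All noise variances are at least $1/2$, so $\bar P\preceq2t\Lambda^T\Lambda$. Since $\Lambda^T\Lambda=(b/2)I+\sum_l\theta_l\theta_l^T$ and $\mathbb E(\theta_l^T\theta_{l'})^2\le1/(4r)$ for $l\ne l'$, we have $\mathbb E\|\Lambda^T\Lambda\|_F^2\le Cp^2/r$. Also $\operatorname{tr}\bar P\le k$. The denominator is therefore at most $C(rk+nqk^2/r)$.

By (12), each target entry contributes at least

$$
c\min\Big(\frac kr,\frac r{nq}\Big)\ge c(1\wedge\varepsilon_R).
$$

**Unknown margins.** Here let $\sigma=\sqrt\lambda$ and $b=\max(1,\lfloor1/(3q)\rfloor)$, so that $1/6\le qb\le1/2$ and $3b\le p$. Form $\lfloor p/(3b)\rfloor$ independent blocks, and make any remaining variables independent. A block has two factors $Y,w$ and $b$ variables of each of three types:

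$$
\begin{aligned}
\text{A:}\quad&Z_l=\sqrt{1-2\sigma^2}\,Y+\sigma(\xi_l-w),\\
\text{B:}\quad&Z_l=\sqrt{1-2\sigma^2}\,Y+\sigma(\xi_l+w),\\
\text{C:}\quad&Z_l=(w+\xi_l)/\sqrt2 .
\end{aligned} \tag{13}
$$

All of $Y,w,\xi_l$ are independent standard normal, so $R\succeq\lambda I$. At least $p/6$ variables have type C. Give all variables not of type B uniform margins. For variables of the three types in one block, Gaussian conditioning gives

$$
\mathbb E[\Phi(Z_{\rm C})\mid Z_{\rm A},Z_{\rm B}]=\Phi\Big(\frac{Z_{\rm B}-Z_{\rm A}}{\sigma\sqrt{30}}\Big). \tag{14}
$$

Fix a smooth $\psi\ge0$ supported in $[0,1]$, with $|\psi'|\le1/2$ and $\psi\ge c$ on $[1/3,2/3]$. For $l$ of type B, set $X_l=\Phi(y_l)$, where $y_l=\Psi_l^{-1}(Z_l)$ and

$$
\Psi_l(y)=y+\sigma\sum_{d=0}^{\lfloor1/\sigma\rfloor-1}\theta_{ld}\,\psi(y/\sigma-d).
$$

The $\theta_{ld}$ follow the prior with $a=1$. We have $\Psi_l'\in[1/2,3/2]$, and $\Psi_l$ maps each window $[d\sigma,(d+1)\sigma]$ onto itself.

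Fix a type C variable $j$ and a type B variable $l$ in its block. Let $E_{ld}$ be the event that, in row 1, the observed variables of the block are exactly $l$ and some $l'$ of type A, and that

$$
y_l/\sigma-d\in[1/3,2/3],\qquad|Z_{l'}-y_l|\le\sigma .
$$

The pattern has probability $bt^2(1-t)^{3b-2}\asymp1/b$. The correlation of $Z_l$ and $Z_{l'}$ is $\varrho=1-3\sigma^2$, so the two conditions on the values have joint probability of order $\sigma$. Thus $\mathbb P(E_{ld}\mid\theta)\asymp\sigma/b$, uniformly in the parameters.

Apply (12) to $\theta_{ld}$ with $m=1_{E_{ld}}$. On $E_{ld}$ the argument of $\Phi$ in (14) is bounded, so $\partial\mu/\partial\theta_{ld}\ge c$. On the same event, the score of row 1 is

$$
-\sigma\psi\,\frac{\Psi_l(y_l)-\varrho Z_{l'}}{1-\varrho^2}+\frac{\psi'}{\Psi_l'(y_l)},
$$

with $\psi,\psi'$ evaluated at $y_l/\sigma-d$. This is bounded by a constant.

For any other row, revealing $(Y,w)$ can only increase the Fisher information. The score then becomes $-\xi_l\psi+\psi'/\Psi_l'$ if $l$ is observed, and zero otherwise. It vanishes unless $Z_l$ lies in window $d$. Since $Z_l$ has a bounded density given $\xi_l$, the information is at most $Cq\sigma$. Given the parameters, these scores are centred, mutually independent and independent of row 1.

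Including the prior score, we obtain $\mathbb E(mV)^2\le C(\sigma/b)(1+nq\sigma)$. Hence

$$
\mathbb E\big[1_{E_{ld}}(\hat x_{1j}-\mu_{1j})^2\big]\ge\frac{c\,\sigma/b}{1+nq\sigma}.
$$

The $b\lfloor1/\sigma\rfloor$ events $E_{ld}$ are disjoint. Summing gives $c(1\wedge\varepsilon_F)$ for every type C entry. The larger of the two lower bounds is at least $c\varepsilon$. ∎

### 6.6 Proof of Lemma 3.6

We use two standard results.

* If $\nu$ has a log-concave density with respect to $N(0,I)$, then $\operatorname{Cov}(\nu)\preceq I$ (Brascamp and Lieb, 1976), and $W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$ (Otto and Villani, 2000).
* For independent random signs $e_j$, 1-Lipschitz functions $\varphi_j$ and any function $J$, we have $\mathbb E\sup_u\{\sum_je_j\varphi_j(v_j^Tu)-J(u)\}\le\mathbb E\sup_u\{\sum_je_jv_j^Tu-J(u)\}$ (Meir and Zhang, 2003).

**Coupling.** Write $Z_j=v_j^Tw+\xi_j/n$, where $w,\xi$ are independent standard normal vectors and $\|v_j\|^2=1-n^{-2}$. The level set $I_j=f_j^{-1}(X_j)$ is a point or an interval, so each observed entry has a log-concave likelihood in $w$. By (M1), the first result applies to the law $\nu_t$ of $w$ given $\mathcal H(t)$.

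Given the past, the time and index of a reveal carry no information about $w$. Its value carries at most

$$
\tfrac12\log\{1+n^2\operatorname{Var}(v_j^Tw\mid\text{past})\}\le L .
$$

The chain rule gives $\mathbb E\,\mathrm{KL}(\nu_q\|\nu_s)\le\Gamma p(q-s)L$. Using an optimal coupling, generate $w'$ from $(w,\mathcal H(q))$ and independent randomness, so that $w'$ has law $\nu_s$ given $\mathcal H(q)$ and

$$
\mathbb E\|w'-w\|^2\le2\Gamma p(q-s)L. \tag{15}
$$

**From observed to missing entries.** Let $d_j(u)=\operatorname{dist}(Z_j+v_j^Tu,I_j)$ and $d_j=d_j(w'-w)$. For $j\in S(s)$, the set $I_j$ is determined by $\mathcal H(s)$. Also, $(w',\mathcal H(s))$ has the same law as $(w,\mathcal H(s))$, and $\operatorname{dist}(v_j^Tw,I_j)\le|\xi_j|/n$. Therefore

$$
\mathbb E\sum_{j\in S(s)}d_j\le\frac2n\,\mathbb E\sum_{j\in S(s)}|\xi_j|\le\frac{Ck}n. \tag{16}
$$

The set $S^-=S^-(s)$ is independent of $Z$ and has inclusion probability $\pi_0\ge cq$. Condition on $Z$, symmetrize, and apply the second result. For every $\beta>0$,

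$$
\begin{aligned}
&\mathbb E\sup_u\Big\{\sum_j(\pi_0-1\{j\in S^-\})\,d_j(u)-\beta\|u\|^2\Big\}\\
&\qquad\le\mathbb E\sup_u\Big\{2\sum_{j\in S^-}e_jv_j^Tu-\beta\|u\|^2\Big\}\le\frac{\pi_0p}\beta .
\end{aligned}
$$

Substitute $u=w'-w$, use (15) and (16), and optimize over $\beta$. This gives

$$
\frac1p\sum_j\mathbb Ed_j\le\eta:=\frac Cn+C\Big(L\,\frac{q-s}q\Big)^{1/2}.
$$

**Conditional means.** Put $Z'_j=v_j^Tw'+\xi_j/n$. Given $\mathcal H(q)$ with $T_j>q$, the variable $\xi_j$ is standard normal and independent of $(w,w')$. So $f_j(Z_j)$ and $f_j(Z_j')$ have conditional means $\mu_j(q)$ and $\mu_j(s)$. By monotonicity, for every $x>0$,

$$
|f_j(Z_j)-f_j(Z_j')|\le1\{d_j\ge x\}+f_j(Z'_j+x)-f_j(Z_j'-x).
$$

Multiply the last difference by $1\{T_j>q\}$, integrate out $\xi_j$, and then drop the indicator. Since $w'$ is marginally standard normal, the expectation is at most the total variation distance between $N(x,1)$ and $N(-x,1)$, which is at most $x$. The left side of the lemma is therefore at most $\eta/x+x$. Take $x=\sqrt\eta$. ∎

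### 6.7 Proof of Theorem 3.2

We may assume $\varepsilon<1$, so that $\lambda>n^{-2}$. Let $\beta=\varepsilon^{4/5}L^{11/5}$. If $\beta>1/2$, the asserted bound is trivial. Otherwise, impute each entry missing at time $q$ by the average of $\hat x_{ij}(s)$ over $s\in[(1-\beta)q,q]$, where $\hat x$ is the rule of Section 3.4. Jensen's inequality, Theorem 3.1 and Lemma 3.6 give

$$
\mathcal E(q)\le C\Big\{\frac{\varepsilon L^3}\beta+(L\beta)^{1/4}+n^{-1/2}\Big\}\le C(\varepsilon L^4)^{1/5}.
$$

The sufficient condition follows from $\varepsilon_R\le\sqrt{p/n}$. The necessary condition follows from part 2 of Theorem 3.1 and $\varepsilon_R\ge\min(\sqrt{p/n},p/n)$. ∎

### 6.8 Proof of Theorem 4.1

Use (13) with $\sigma=\sqrt\lambda$, $b=1$ and uniform margins, where variables 1, 2, 3 have types A, B, C. In row 1, the variables $D=Z_{12}-Z_{11}\sim N(0,6\lambda)$ and $\bar Z=(Z_{11}+Z_{12})/2$ are independent.

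For $l=1,2$, let $n_l$ count the rows in which only variable $l$ is observed. Let $E$ be the event that $S_1(t)=\{1,2\}$, $|\bar Z|\le1$ and $n_1,n_2\ge n/20$. Since $t(1-t)^2\ge1/8$, we have $\mathbb P(E)\ge c$ for large $n$. On $E$, the oracle for entry $(1,3)$ is $\mu=\Phi(D/\sqrt{30\lambda})$. Its variance is a positive absolute constant.

Let $\hat x\in[0,1]$ be a columnwise imputation of this entry. Let $\hat x^\circ$ be its value when the two ranks of row 1 are computed with $\bar Z$ in place of $Z_{11}$ and $Z_{12}$. Then $(E,\hat x^\circ)$ is independent of $D$ on the given pattern, so

$$
\mathbb E[1_E(\hat x^\circ-\mu)^2]\ge\mathbb P(E)\operatorname{Var}(\mu)\ge c. \tag{17}
$$

Condition on the missingness pattern and on all rows except those counted by $n_1$ and $n_2$. This fixes row 1 and the observed values of column 3. The two ranks are then independent with laws $c_l+\operatorname{Bin}(n_l,\Phi(Z_{1l}))$. The modified ranks are independent with laws $c_l^\circ+\operatorname{Bin}(n_l,\Phi(\bar Z))$. The offsets count conditioned rows, and given row 1 and the pattern they satisfy $\mathbb E|c_l-c_l^\circ|\le n|D|$.

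On $E$, shifting $\operatorname{Bin}(n_l,\Phi(\bar Z))$ by one changes it in total variation by its largest point mass, which is at most $C/\sqrt n$. Changing its success probability to $\Phi(Z_{1l})$ changes it by at most $C\sqrt n|D|$, by Pinsker's inequality. Replacing $\hat x^\circ$ by $\hat x$ therefore changes the left side of (17) by at most $C\sqrt n\,\mathbb E|D|\le C\sqrt{n\lambda}$. The same bound holds in every row. ∎
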